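# POLYLOGARITHMIC SKETCHES FOR CIRCULAR OPTIMAL PARTIAL TRANSPORT WITH EXPONENT $1\le p\le 2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal partial transport (OPT) compares two signals while leaving missing content and clutter unmatched. In a database it must be solved again for every pair, and the linear embeddings that avoid this can have unbounded relative error. We show that, for the cost $t^p$ with $1\le p\le2$, each measure on the circle can be compressed on its own into a sketch of polylogarithmic size that preserves partial transport to arbitrary relative accuracy. With shared randomness and masses at most one, two sketches of $(\varepsilon^{-1}\log(1/\delta))^{O(1)}$ bits determine, with probability $1-\delta$, the OPT cost at every penalty $\lambda$ up to relative error $\varepsilon$ and additive error $\delta\max(1,\lambda)$. Comparing two sketches takes time polynomial in their size. For unit atoms on a grid the error is purely relative, and the sketches give the whole partial transport profile up to a factor $1+\varepsilon$ in both cost and unmatched mass. The same size suffices for spherical sliced OPT in every dimension. Communication lower bounds show that neither the restriction $p\le2$ nor the slack in unmatched mass can be removed.

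## 1 INTRODUCTION

Optimal partial transport charges a penalty for each unit of mass that it leaves unmatched (Caffarelli & McCann, 2010; Figalli, 2010). On the circle it compares hues, phases, and contour normals in the presence of occlusion, and great-circle slicing carries it to the sphere. The COPT algorithm (Anonymous, 2026) solves the circular problem exactly for unit atoms and all penalties, in near-linear time for integer power costs. Little can be gained on a single comparison, since both inputs must be read.

Retrieval and clustering compare each measure many times. One would like to read each measure once, store a short summary, and compare only the summaries. Linear COPT (Anonymous, 2026, Section 6.2) pursues this goal by recording an optimal plan from a fixed reference. Its summaries are as long as the reference. Its relative error is also unbounded, because an arbitrarily small perturbation can change which atoms are matched (Anonymous, 2026, Appendix K.5). This leaves open whether partial transport admits accurate summaries much shorter than the data.

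Three difficulties arise. For $p>1$ the cost is not a function of the difference of the two measures, so sketches for norms do not apply. One unmatched atom shifts the ranks of all later atoms, as a deletion does in edit distance, and which atoms are unmatched depends on both measures. Finally, a displacement $t$ changes a rounded description with probability proportional to $t$, although it costs only $t^p$.

We write the cost as an exact sum of nonnegative interactions between the halves of dyadic intervals. Each interaction is nearly determined by a window on which deletions act like small shifts of rank. We describe each window by a short string, and we give the string a weight that falls to zero before the string changes. Windows on which the measures are close then almost cancel, and sparse recovery returns a sample of the others.

**Contributions.** For $1\le p\le2$, we obtain 1) a randomized polylogarithmic sketch of circular OPT for arbitrary weights and all penalties, with relative error $\varepsilon$ and a small additive error (Theorem 1); 2) a purely relative guarantee and an approximation of the whole profile for unit atoms on a grid (Corollary 1); and 3) a dimension-free sketch of Spherical Sliced COPT (Corollary 2). We also show that polynomial size is necessary for $p>2$ and for an exactly prescribed transported mass (Proposition 3).

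## 2 RELATED WORK

Bai et al. (2023b) solve OPT on the line at one penalty. Chapel & Tavenard (2025) and Angrick et al. (2026) compute the profile on the line, and Kolouri (2026) and Anonymous (2026) compute it on the circle. LOPT, LCOT, and Linear COPT (Bai et al., 2023a; Díaz Martín et al., 2024; Anonymous, 2026) replace pairwise solves by comparisons through a reference. We know of no earlier $(1+\varepsilon)$-approximate sketch of polylogarithmic size for partial transport with $p>1$, on the circle or on the line.

Balanced transport on the line is an $L^p$ distance between quantile functions, so the stable projections of Indyk (2006) sketch it. Brody et al. (2012) obtain relative error $\varepsilon$ in polylogarithmic space for balanced circular $W_1$. Andoni et al. (2009) obtain a constant factor for planar $W_1$ with sketches of small polynomial size, by sampling local terms of a hierarchical decomposition. Both use the fact that $W_1$ is a norm. Our cost is also a norm when $p=1$, so the main content of our result is the case $p>1$. Nguyen (2025) uses quantile summaries for balanced sliced transport. For edit distance, the sketches of Belazzougui & Zhang (2016) grow polynomially with the number of edits, whereas ours allow any number of unmatched atoms.

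Our local costs use the boundary reservoirs of Figalli & Gigli (2010). From sketching we use stable projections, Count-Min (Cormode & Muthukrishnan, 2005), CountSketch (Charikar et al., 2004), subsampling by magnitude (Indyk & Woodruff, 2005), and coordinated sampling (Broder, 1997). Weighting a cell of a random partition by the distance to its boundary is a device from metric embeddings (Rao, 1999).

## 3 BACKGROUND

Let $\rho_{\mathbb S^1}$ be the geodesic distance on $\mathbb S^1=\mathbb R/\mathbb Z$, and let $|\mu|$ denote total mass. The circular OPT cost with penalty $\lambda>0$ is
$$D_\lambda(\mu,\nu)=\min_{\gamma\ge0,\ \gamma_1\le\mu,\ \gamma_2\le\nu}\ \int\rho_{\mathbb S^1}(x,y)^p\,d\gamma+\lambda\big(|\mu|+|\nu|-2|\gamma|\big),\tag{1}$$
where $\gamma_1,\gamma_2$ are the marginals of $\gamma$. We write $\mathrm{OPT}(\mu,\nu)$ for the same problem on the line, with cost $|x-y|^p$ and penalty one.

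For two lists with $N$ unit atoms in total, the profile $C_k^\circ$ is the least cost of a matching with $k$ pairs. It is convex and nondecreasing in $k$, and (Anonymous, 2026, equation 6 and Appendix A.5)
$$D_\lambda=\min_k\{C_k^\circ+\lambda(N-2k)\}.\tag{2}$$

A *sketch* is a bit string computed from one measure and from randomness shared by all measures. The decoder receives two sketches and has random access to the shared randomness. Probabilities refer to a pair of measures fixed in advance. Arithmetic operations and powers take unit time. Except in Proposition 3, we fix $1\le p\le2$, and constants may depend on $p$.

## 4 METHOD

We first construct a sketch on the line, to which the circle reduces by unrolling. Let $U\ge8$ be a power of two. In Sections 4.1–4.3, the measures $\mu,\nu$ have mass at most $U$ and are supported on $U^{-1}\mathbb Z\cap[2,U-2]$. Intervals have positive length and endpoints in $U^{-1}\mathbb Z\cap[0,U]$. The *dyadic* intervals arise by halving $[0,U]$ down to length $1/U$, and they form $L=2\log_2U+1$ levels.

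### 4.1 INTERACTION DECOMPOSITION

For an interval $W$ with interior $W^\circ$, we let its endpoints supply and absorb mass freely. The local cost is
$$F_W=\min_\gamma\ \int|x-y|^p\,d\gamma+(\mu-\gamma_1)(W^\circ)+(\nu-\gamma_2)(W^\circ),\tag{3}$$
over finite measures $\gamma\ge0$ on $W\times W$ with $\gamma_1\le\mu$ and $\gamma_2\le\nu$ on $W^\circ$. This cost is superadditive over subintervals with disjoint interiors (Appendix A.1). The *interaction* of a dyadic interval $B$ with halves $B_1,B_2$ is therefore nonnegative:
$$I_B=F_B-F_{B_1}-F_{B_2}\ge0.$$
At the root, reaching an endpoint costs more than the penalty, so $F_{[0,U]}=\mathrm{OPT}(\mu,\nu)$. Intervals of length $1/U$ have cost zero. Hence
$$\sum_BI_B=\mathrm{OPT}(\mu,\nu),\qquad\sum_BF_B\le L\,\mathrm{OPT}(\mu,\nu).\tag{4}$$
It suffices to know each $I_B$ up to a small fraction of $F_B$.

### 4.2 RIGID AND FLEXIBLE INTERVALS

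For $W=[\alpha,\beta]$, let $Q_\mu:\mathbb R\to W$ be the quantile function of $\mu|_{W^\circ}$ on $(0,\mu(W^\circ)]$, extended by $\alpha$ on the left and $\beta$ on the right. Leaving mass unmatched amounts to skipping ranks:
$$F_W=\min_{a,b}\ \int_{\mathbb R}\big|Q_\mu(t+a(t))-Q_\nu(t+b(t))\big|^pdt+\operatorname{osc}a+\operatorname{osc}b.\tag{5}$$
Here $a,b$ are bounded nondecreasing functions, and $\operatorname{osc}a=\sup a-\inf a$. We prove this formula in Appendix A.1. The *rigidity* of $\mu$ on $W$ is the cost of shifting all its ranks by $u$,
$$G_\mu^W(u)=\|Q_\mu(\cdot+u)-Q_\mu\|_p^p.\tag{6}$$
We omit $W$ or $\mu$ when it is clear. Little mass crosses a rigid interval, so what lies beyond it hardly affects an interaction.

**Lemma 1 (Locality).** *Let $\alpha<c<\beta'\le\beta$ be grid points and let $M>0$. Let $G$ be the rigidity at $M$ of either measure on $[c,\beta']$. Then*
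$$\big|F_{[\alpha,\beta]}-F_{[c,\beta]}-F_{[\alpha,\beta']}+F_{[c,\beta']}\big|\le4M+36MF_{[\alpha,\beta]}/G.$$
*The mirror statement also holds.*

Given a scale $T>0$, we call $W$ *$K$-flexible* for $\mu$ if $G_\mu^W(T)\le KT$. On such an interval, partial transport is comparable to a single shift of ranks.

**Lemma 2 (Flexibility).** *For every integer $K\ge2$ there is an integer $K'=K^{O(1)}$ with the following property. Suppose that $W$ is $K$-flexible for one of the measures and $F_W\le KT$. Then both measures satisfy $G(u)\le K'u$ for $0\le u\le KT$. Moreover, after translating the arguments of $Q_\mu$ and $Q_\nu$, the minimum in equation 5 is attained with $\inf a=\inf b=0$, and*
$$E:=\|Q_\mu-Q_\nu\|_p^p\le K'F_W.\tag{7}$$

The two lemmas are proved in Appendices A.2 and A.3.

### 4.3 STABLE PROBING

A *probing procedure* reads a measure through real-valued queries. A query $f$ receives the answer $\lfloor f(\mu)+\xi\rfloor$, where $\xi$ is a fresh shared uniform variable on $[0,1)$. The next query may depend on the earlier answers and on the shared randomness. The list of answers is the *transcript*.

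Run with the same randomness, two measures are asked the same queries up to and including the first one whose answers differ. Taking the maximum over these common queries, we set
$$\Theta=\min\{1,\ \max_f|f(\mu)-f(\nu)|\}.$$
We call the procedure *stable on $W$*, with parameters $T$ and $K$, if its transcripts have $K^{O(1)}$ bits and
$$\mathbb E\,\Theta^2\le K^{O(1)}F_W/T\qquad\text{for all }\mu,\nu.\tag{8}$$
A *local decoder* maps two transcripts to a number in $K^{O(1)}$ operations, and returns zero when they are equal. In the next two statements, $K\ge\max(L,83)$ is an integer and $2^{-K}\le T\le2^K$.

**Lemma 3 (Flexible windows).** *Every interval $W$ has a procedure stable on $W$ and a local decoder with the following property. If $W$ is $K$-flexible for both measures and $F_W\le KT$, the decoder returns $F_W$ up to an error $T/K$ with probability at least $1-2^{-K}$.*

The procedure chooses an origin for the ranks at a random interval of small mass, and then takes random projections of the quantile function (Appendix A.5). A binary search for suitable windows, combined with Lemma 1, removes the flexibility assumption (Appendix A.6).

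**Proposition 1 (Interactions).** *Every dyadic interval $B$ of length at least $2/U$ has a procedure stable on $B$ and a local decoder with the following property. If $F_B\le KT$, the decoder returns $I_B$ up to an error $T/K$ with probability at least $1-2^{-K}$.*

### 4.4 ALGORITHM AND COMPLEXITY

Suppose that the procedure of Proposition 1 makes at most $k$ queries. We give its transcript $\tau(\mu)$ the weight
$$\omega(\mu)=\min\Big\{1,\ 2kK\min_f\operatorname{dist}\big(f(\mu)+\xi,\mathbb Z\big)\Big\},\tag{9}$$
where $f$ ranges over the queries asked, each with its own $\xi$. The weight is usually one, and it vanishes where an answer is about to change. We split each interaction into the layers $g_T(v)=\min\{(v-T)_+,T\}$.

> **Algorithm 1** Sketch and estimate for a guess $\Delta\ge\mathrm{OPT}(\mu,\nu)$
>
> *Shared.* For each $T\in\{\Delta/2,\Delta/4,\dots,\Delta/(KU^2)\}$ and each dyadic $B$ of length at least $2/U$, select $(B,T)$ independently with probability $q_T=\min(1,K^3T/\Delta)$.
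>
> *Encoder.*
> 1. Run the procedure of Proposition 1 for every selected pair.
> 2. Form the vector $\Psi(\mu)$ with entry $\omega(\mu)$ at each index $(B,T,\tau(\mu))$ and zeros elsewhere.
> 3. Store a CountSketch of $\Psi(\mu)$.
>
> *Decoder.*
> 1. Recover the large entries of $\Psi(\mu)-\Psi(\nu)$.
> 2. For each $(B,T)$ with a positive and a negative recovered entry, decode the two transcripts to $\widehat I_{B,T}$.
> 3. Return $\sum g_T(\widehat I_{B,T})/q_T$.

Repeating the algorithm over a geometric sequence of guesses gives the result on the line.

**Proposition 2 (Line sketch).** *Let $0<\varepsilon\le1/2$. Measures of mass at most $U$ on $U^{-1}\mathbb Z\cap[2,U-2]$ have sketches of $(\varepsilon^{-1}\log U)^{O(1)}$ bits that determine $\mathrm{OPT}(\mu,\nu)$ up to an error $\varepsilon\,\mathrm{OPT}(\mu,\nu)+1/U$ with probability at least $1-1/U$. Decoding takes $(\varepsilon^{-1}\log U)^{O(1)}$ operations, and encoding takes $(U/\varepsilon)^{O(1)}$.*

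**Theorem 1 (Circular sketch).** *Let $1\le p\le2$ and $0<\varepsilon,\delta\le1/2$. Positive Borel measures of mass at most one on $\mathbb S^1$ have sketches of $(\varepsilon^{-1}\log(1/\delta))^{O(1)}$ bits with the following property. For each pair $\mu,\nu$, with probability at least $1-\delta$, the decoder returns a function $\lambda\mapsto\widehat D_\lambda$ such that*
$$|\widehat D_\lambda-D_\lambda(\mu,\nu)|\le\varepsilon D_\lambda(\mu,\nu)+\delta\max(1,\lambda)\qquad\text{for every }\lambda>0.\tag{10}$$
*Decoding takes $(\varepsilon^{-1}\log(1/\delta))^{O(1)}$ operations. A measure with $n$ atoms is encoded in time polynomial in $n$, $1/\varepsilon$, and $1/\delta$.*

Appendices A.7 and A.8 contain the proofs.

## 5 EXTENSIONS AND LIMITS

### 5.1 THE PARTIAL TRANSPORT PROFILE

The sketch size is only polylogarithmic in $1/\delta$. On a grid, we can therefore push the additive error below the smallest nonzero cost.

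**Corollary 1.** *Let $1\le p\le2$, $0<\varepsilon\le1/2$, and $n,V\ge2$. Lists of at most $n$ unit atoms on $V$ equally spaced points of $\mathbb S^1$, with repetitions allowed, have sketches of $(\varepsilon^{-1}\log(nV))^{O(1)}$ bits. For each pair of lists with $N$ atoms in total, with probability at least $1-1/n$, the sketches yield estimates satisfying*
$$\frac{D_\lambda}{1+\varepsilon}\le\widehat D_\lambda\le D_\lambda\quad\text{for all }\lambda>0,\qquad\frac{C^\circ_{k'}}{1+\varepsilon}\le\widehat C_k\le C_k^\circ\quad\text{for all feasible }k,$$
*where $k'=\max\{0,\lfloor k-\varepsilon(N-2k)/2\rfloor\}$.*

Up to rounding, passing from $k$ to $k'$ multiplies the number of unmatched atoms by at most $1+\varepsilon$.

### 5.2 SPHERICAL SLICED COPT

The quantity $\mathrm{SSCOPT}_{\lambda,p}(\mu,\nu)^p$ is the average of $D_\lambda$ between the projections of $\mu$ and $\nu$ onto a uniformly random great circle (Anonymous, 2026, equation 13). We can place polynomially many slices side by side on one line and sketch them together.

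**Corollary 2.** *For $1\le p\le2$ and every $d\ge2$, the size, error, probability, and decoding bounds of Theorem 1 hold for measures of mass at most one on $\mathbb S^{d-1}$, with $\mathrm{SSCOPT}_{\lambda,p}^p$ in place of $D_\lambda$. These bounds do not depend on $d$.*

### 5.3 LOWER BOUNDS

**Proposition 3.** *Consider lists of at most $n$ unit atoms on a circular grid of $n^{O(1)}$ points, and sketches that succeed with probability $2/3$.*

*(a) For fixed $p>2$, approximating $D_1$ within a factor two requires $\Omega(n^{1-2/p})$ bits.*

*(b) For every $p\ge1$ and $1\le k\le n/2$, approximating $C_k^\circ$ within any finite factor requires $\Omega(n)$ bits.*

Both parts are direct reductions from known communication bounds. The results of this section are proved in Appendix A.9.

## 6 CONCLUSION

For power costs, circular partial transport has accurate polylogarithmic sketches when $1\le p\le2$ and has none when $p>2$. One sketch serves all penalties, and the construction extends to spherical slicing. The result is theoretical: the polynomial in the size bound has a large degree, which we have not optimized, and the encoder is polynomial rather than near-linear. Practical variants, general convex costs, and sketches that also minimize over rotations remain open.

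## A PROOFS

### NOTATION

| Symbol | Definition |
|---|---|
| $U,\ L$ | Grid parameter and number of dyadic levels. |
| $F_W,\ I_B$ | Local cost and interaction (Section 4.1). |
| $Q_\mu,\ G_\mu^W$ | Extended quantile function and rigidity (Section 4.2). |
| $T,\ K$ | Cost scale and accuracy parameter. |
| $K',\ E$ | Constant and shift cost of Lemma 2. |
| $\pi_A$ | Nearest-point map from $\mathbb R$ onto an interval $A$. |

Every subprocedure has its own independent shared randomness, indexed by its name. Two measures thus use the same randomness whenever they run the same subprocedure. When subprocedures are run one after another, possibly chosen adaptively, their bounds on $\mathbb E\,\Theta^2$ add.

We use two inequalities that require $p\le2$. For $v\ge0$ and a symmetric $p$-stable variable $\sigma$,
$$\min(1,v^2)\le v^p,\qquad\mathbb E\min(1,v^2\sigma^2)=O(v^p).\tag{A.1}$$
The second follows from $\Pr(|\sigma|>s)=O(s^{-p})$ when $p<2$, and from the finite variance when $p=2$.

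### A.1 LOCAL COSTS AND RIGIDITY

Intervals $A_i$ with disjoint interiors satisfy
$$\sum_i|\pi_{A_i}x-\pi_{A_i}y|^p\le|x-y|^p.\tag{A.2}$$
For $A_i\subset W$, pushing a plan on $W$ forward by $\pi_{A_i}$ in both variables preserves its marginals on $A_i^\circ$. Thus $\sum_iF_{A_i}\le F_W$. The function $\pi_{A_i}\circ Q_\mu$ is a translate of the quantile function of $\mu$ on $A_i$, so also $\sum_iG^{A_i}(u)\le G^W(u)$.

We next prove equation 5. For bounded nondecreasing $a$, the image of Lebesgue measure under $t\mapsto t+a(t)$ is dominated by Lebesgue measure, with total deficit $\operatorname{osc}a$. Restricting $t$ to a large bounded interval, any pair $a,b$ therefore defines a plan with unmatched mass at most $\operatorname{osc}a+\operatorname{osc}b$.

Conversely, take an optimal plan $\gamma$. By convexity we may assume that it couples its marginals monotonically. Let $\widetilde Q$ be the quantile function of $\gamma_1$, extended by $\alpha$ and $\beta$, and set
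$$a(t)=(\mu-\gamma_1)\big((\alpha,\widetilde Q(t))\big)-\gamma_1(\{\alpha\}).$$
Then $a$ is nondecreasing, $\widetilde Q(t)=Q_\mu(t+a(t))$, and $\operatorname{osc}a$ is the unmatched mass of $\mu$. The same construction for $\nu$ completes the proof of equation 5.

The rigidity is nondecreasing in $u$. For integers $k\ge1$ and for $0<u\le u'$,
$$kG(u)\le G(ku)\le k^2G(u),\qquad G(u)\le2\frac u{u'}G(u'),\qquad0<G^W(u)\le|W|^pu.\tag{A.3}$$
For the first chain, write an increment over $ku$ as a sum of $k$ nonnegative increments over $u$. The second bound follows with $k=\lfloor u'/u\rfloor$. For the third, the increment $Q(t+u)-Q(t)$ lies in $[0,|W|]$ and has integral $u|W|$. Finally, if $W$ is split into adjacent intervals $W_1,W_2$, the increments add, so
$$G^W(u)^{1/p}\le G^{W_1}(u)^{1/p}+G^{W_2}(u)^{1/p}.\tag{A.4}$$

### A.2 PROOF OF LEMMA 1

By symmetry, let $G$ be the rigidity of $\mu$, and let $Q$ be its quantile function on $[c,\beta']$. Put $J_t=(Q(t),Q(t+M))$. Draw $t$ with density $|J_t|^p/G$, and draw a cut $w$ uniformly from the middle third of $J_t$.

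Consider an optimal plan for any of the four intervals in the statement. Its cost is at most $F_{[\alpha,\beta]}$. The pairs $(x,y)$ with $x\in J_t$ have mass at most $\mu(J_t)\le M$. A pair with $x\notin J_t$ can cross $w$ only if $|J_t|\le3|x-y|$. Each point lies in $J_t$ for a set of $t$ of measure at most $M$. Hence a fixed pair crosses $w$ in this second way with probability at most
$$\frac{3\,(3|x-y|)^{p-1}}{G}\int\big|[x,y]\cap J_t\big|\,dt\le\frac{9M|x-y|^p}{G}.$$
The expected mass crossing $w$ is thus at most $M+9MF_{[\alpha,\beta]}/G$.

Take optimal plans for $[\alpha,\beta]$ and $[c,\beta']$. Choose $w$ off the grid so that their total crossing mass is at most twice this bound. Deleting the crossing pairs costs at most two per unit of mass. Exchanging the parts to the right of $w$ then gives plans for $[\alpha,\beta']$ and $[c,\beta]$. This proves one inequality, and starting from optimal plans for the latter two intervals proves the other. ∎

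### A.3 PROOF OF LEMMA 2

Write $F=F_W$, and suppose that $W$ is $K$-flexible for $\mu$. Take minimizers in equation 5 and absorb $\inf a$ and $\inf b$ into the arguments of $Q_\mu$ and $Q_\nu$. Then $0\le a,b\le F$. The functions $\widetilde Q_\mu(t)=Q_\mu(t+a(t))$ and $\widetilde Q_\nu(t)=Q_\nu(t+b(t))$ satisfy
$$Q(t)\le\widetilde Q(t)\le Q(t+F),\qquad\|\widetilde Q_\mu-\widetilde Q_\nu\|_p^p\le F.\tag{A.5}$$
With $m=KT\ge F$, it follows that
$$Q_\nu(t+F+m)-Q_\nu(t+F)\le\widetilde Q_\nu(t+2m)-\widetilde Q_\nu(t),$$
$$\widetilde Q_\mu(t+2m)-\widetilde Q_\mu(t)\le Q_\mu(t+3m)-Q_\mu(t).$$
Taking norms gives $G_\nu(m)^{1/p}\le3G_\mu(m)^{1/p}+2F^{1/p}$. Since $G_\mu(m)\le K^3T$, equation A.3 yields $G(u)\le K^{O(1)}u$ for both measures and all $u\le KT$. Finally, equation A.5 gives
$$E^{1/p}\le F^{1/p}+G_\mu(F)^{1/p}+G_\nu(F)^{1/p},$$
which proves equation 7. ∎

### A.4 ALIGNING TWO SEQUENCES

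The proof of Lemma 3 reduces to a discrete problem. Let $H\ge2$ and $S\le H$ be integers, and let $\mathcal T$ be a set of $2^j$ consecutive integers with $j\le H$. Given real sequences $x,y$ and a penalty $\kappa\ge0$, put $c_t(a,b)=|x_{t+a}-y_{t+b}|^p$ and
$$\operatorname{Al}(x,y)=\min\ \sum_{t\in\mathcal T}c_t(a_t,b_t)+\kappa(\operatorname{osc}a+\operatorname{osc}b),\qquad\Sigma=\sum_{t\in\mathcal T}\ \sum_{|a|,|b|\le S}c_t(a,b).$$
The minimum is over nondecreasing integer sequences with values in $[-S,S]$.

**Lemma 4.** *There are $H^{O(1)}$ random linear forms $x\mapsto H^{O(1)}\sum_{t\in\mathcal J}\sigma_tx_{t+a}$, with $\mathcal J\subset\mathcal T$ and independent $p$-stable $\sigma_t$, having the following property. Given their values at $x$ and $y$ with errors below one, a decoder rejects or returns a number in $H^{O(1)}$ operations. With probability at least $1-2^{-H}$, any returned number is within $1/H$ of $\operatorname{Al}(x,y)$, and the decoder does not reject if $\Sigma\le H$. If the two lists of values coincide, it rejects or returns zero.*

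*Proof.* Let $\eta=H^{-O(1)}$ be sufficiently small. We first estimate $\sum_{t\in J}c_t(a,b)$ for every dyadic block $J$ of $\mathcal T$ and all $a,b$.

Hash the blocks of each level into $\lceil4/\eta\rceil$ buckets. For the union $\mathcal J$ of the blocks in one bucket, use the same $\sigma_t$ for all shifts. The form of $x$ at shift $a$ minus the form of $y$ at shift $b$ is $p$-stable, with scale proportional to $(\sum_{t\in\mathcal J}c_t(a,b))^{1/p}$. The median absolute value of $H^{O(1)}$ independent copies estimates this scale to any inverse-polynomial relative accuracy (Indyk, 2006). The input errors move the median by less than two, which the prefactor makes negligible. We thus know each bucket sum up to $\eta(\Sigma+1)/2$.

With probability at least $1/2$, the other blocks in the bucket of $J$ contribute at most $\eta\Sigma/2$. Repeat the hashing $O(H)$ times and take the smallest estimate. With probability $1-2^{-H}$, all block sums are then known up to $\eta(\Sigma+1)$.

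The *total* of a block is its sum over all $a,b$. We reject if the estimated total of $\mathcal T$ exceeds $2H$. If $(2S+1)^2\eta\le1/2$, we do not reject when $\Sigma\le H$, and otherwise accepting implies $\Sigma\le5H$. Put $\vartheta=1/(24H^2)$, and take $\eta$ so small that every total is then known up to $\vartheta$.

Starting from $\mathcal T$, split every nonsingleton block whose estimated total exceeds $2\vartheta$. At most $5H/\vartheta$ blocks are split on each level. We obtain a partition into $H^{O(1)}$ blocks, each a singleton or of total at most $3\vartheta$.

An optimal pair $(a_t,b_t)$ changes value at most $4S$ times. Freezing it at its first value on each block does not increase the oscillations and adds at most $12S\vartheta\le1/(2H)$. A dynamic program over the blocks, with states $(a,b)$, minimizes the estimated objective among such pairs. Our bound on the number of blocks does not depend on $\eta$, so we can make the accumulated estimation error at most $1/(2H)$.

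All estimates are nonnegative. If the lists coincide, the estimates for $a=b=0$ vanish, and the minimum is zero. ∎

### A.5 PROOF OF LEMMA 3

We describe the procedure in Steps 1 and 2. Step 3 compares its runs on two measures, Step 4 proves stability, and Step 5 proves accuracy.

**Step 1: rigidity tests.** Let $v=(G^W(u)/T)^{1/p}$. The *test of $(W,u)$ at an integer level $H$* queries $\min(v,H+2)$ and passes if the answer is at most $H$. It passes when $v\le H$ and fails when $v\ge H+1$. For $E$ as in equation 7, the triangle inequality gives
$$|G_\mu(u)^{1/p}-G_\nu(u)^{1/p}|\le2E^{1/p}.\tag{A.6}$$

The test of $(W,T)$ always satisfies $\Theta^2\le H^{O(1)}F_W/T$. This is trivial if $F_W>T$ or if both values of $v$ exceed $H+2$. Otherwise Lemma 2 applies with parameter $(H+2)^2$, and we use equations A.6 and A.1.

**Step 2: the procedure.** With $K'$ from Lemma 2, put $\Lambda=2^{21}LKK'$ and $\Gamma=49\Lambda^2$. First test $(W,T)$ at level $K$, and stop if the test fails. Then test $(W,m)$ at level $6\Lambda$ for each power of two $m$ in $[TU^{-2},\,2(U+\Lambda TU^2)]$. There are $O(K)$ such values. Each passing value satisfies $G(m)\le\Gamma T$, and for each we run $K^{O(1)}$ independent *trials*.

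A trial begins by choosing an anchor. For a dyadic interval $A\subset W$, define
$$w(A)=|A|^pm,\qquad z_\mu(A)=w(A)^{-1/p}\,\big\|\operatorname{dist}(\pi_AQ_\mu,\partial A)\big\|_p.$$
We call $A$ *light* for $\mu$ if $z_\mu(A)\le1/4$. Form a shared random family $\mathcal R$ by including each dyadic $A\subset W$ independently with probability $\min\{1,w(A)/(16L\Gamma T)\}$.

For a list $\mathcal S$ of dyadic intervals, consider the query
$$32\min\big(\{1\}\cup\{z_\mu(A):A\in\mathcal R\cap\mathcal S\}\big),$$
and call $\mathcal S$ *positive* if the answer is at most four. The list is positive if $\mathcal R\cap\mathcal S$ has a member with $z_\mu\le1/8$, and only if it has a light member. Starting from all dyadic intervals in $W$, repeatedly keep the first half of the list if it is positive, and the second half otherwise. If the final singleton is positive, its element is the *anchor* $A$, a light member of $\mathcal R$. Otherwise the trial is abandoned.

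Let $\chi$ be zero to the left of the middle half of $A$, one to its right, and linear on it. The *origin* $o_\mu$ is the number for which $\chi\circ Q_\mu-\mathbf 1_{(o_\mu,\infty)}$ has integral zero. For a large even integer $R=K^{O(1)}$, put $r=m/R$ and
$$x_i=\frac1r\int_{o_\mu+ir}^{o_\mu+(i+1)r}Q_\mu(t)\,dt,\qquad i\in\mathbb Z.$$
We write $y$ for the corresponding sequence of $\nu$. These sequences do not change when the argument of a quantile function is translated. They equal the endpoints of $W$ for $|i|\ge U/r+1$.

The trial ends by querying the forms of Lemma 4 at $(r/T)^{1/p}x$. We use $S=7R$, $\kappa=r/T$, a set $\mathcal T$ covering $|t|\le U/r+S+1$, and a large $H=K^{O(1)}$. We clip these queries to $\pm2^{CK}$ for a large constant $C$. Clipping bounds the transcript length and does not increase differences. Since each form is a stable variable of scale $2^{O(K)}$, clipping alters some value with probability at most $2^{-2K}$.

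The decoder applies Lemma 4 to each trial completed by both measures. It returns $T$ times the smallest result, or zero if there is none. In particular, it returns zero on equal transcripts.

**Step 3: comparing two runs.** Fix translates of $Q_\mu,Q_\nu$ with $E=\|Q_\mu-Q_\nu\|_p^p$, and a value $m$ that passes for both measures. Put $\theta(A)=w(A)^{-1/p}\|\pi_AQ_\mu-\pi_AQ_\nu\|_p$. Applying equation A.2 on each level gives
$$|z_\mu(A)-z_\nu(A)|\le\theta(A),\qquad\sum_Aw(A)\theta(A)^p\le LE.\tag{A.7}$$

Suppose that both runs choose the same anchor $A$, and that $\theta=\theta(A)\le1$. We claim that
$$|o_\mu-o_\nu|\le\int|\chi\circ Q_\mu-\chi\circ Q_\nu|\le68m\theta.\tag{A.8}$$
Let $Z$ be the set of $t$ for which $\pi_AQ_\mu(t)$ is at distance at least $|A|/8$ from $\partial A$. Since $A$ is light, $|Z|\le4m$. The function $\chi$ is $2/|A|$-Lipschitz and $\chi=\chi\circ\pi_A$, so Hölder's inequality bounds the integral over $Z$ by $4m\theta$. Outside $Z$, the integrand is at most one, and it vanishes unless $|\pi_AQ_\mu-\pi_AQ_\nu|\ge|A|/8$. This happens on a set of measure at most $64m\theta^p$, which proves the claim.

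Put $\rho=(2\Gamma T/R)^{1/p}$. For either measure and every real $o$,
$$r\sum_i\big(Q(o+(i+1)r)-Q(o+ir)\big)^p\le G(2r)\le\rho^p.\tag{A.9}$$
Indeed, the $i$th increment is at most $Q(t+2r)-Q(t)$ for all $t\in[o+(i-1)r,o+ir]$, and the last bound follows from equation A.3.

The derivative of $x_i$ with respect to the origin is the $i$th increment divided by $r$. With equal origins, Jensen's inequality would give $r\|x-y\|_p^p\le E$. Moving one origin to the other therefore shows that
$$r^{1/p}\|x-y\|_p\le E^{1/p}+68R\rho\,\theta.\tag{A.10}$$

**Step 4: stability.** We may assume $F_W\le T$. If $W$ is $(K+2)^2$-flexible for neither measure, both runs query the same capped value and stop. Otherwise Lemma 2 gives translates with $E\le K^{O(1)}F_W$, and it suffices to bound each contribution to $\mathbb E\,\Theta^2$ by $K^{O(1)}E/T$.

For the rigidity tests, this follows from equation A.6. The anchor queries differ by at most $32\max_{A\in\mathcal R}\theta(A)$, and equation A.7 gives
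$$\mathbb E\sum_{A\in\mathcal R}\theta(A)^p\le E/T.\tag{A.11}$$
The linear forms are common queries only if all earlier answers agree, and then the anchors coincide. Equation A.10 shows that
$$\min\{1,\ r\|x-y\|_p^p/T\}\le K^{O(1)}\big(E/T+\theta(A)^p\big),$$
an inequality that is trivial when $\theta(A)>1$. The stable variables are independent of the anchor. Equations A.1 and A.11 now give the required bound.

**Step 5: accuracy.** Suppose that $W$ is $K$-flexible for both measures and that $F=F_W\le KT$. Both runs pass the first test. Take the translates and minimizers of Lemma 2, so that $E\le KK'T$.

For a trial completed by both measures, let $\widetilde F$ be $T$ times the alignment value of Lemma 4:
$$\widetilde F=\min\ r\sum_t|x_{t+a_t}-y_{t+b_t}|^p+r(\operatorname{osc}a+\operatorname{osc}b).$$
Given minimizing sequences, use in equation 5 the step functions equal to $o_\mu+ra_t$ and $o_\nu+rb_t$ on $[tr,(t+1)r)$. The indices $t+a_t$ are distinct, and so are the indices $t+b_t$. By equation A.9, replacing the averages by the quantile functions moves each side by at most $\rho$ in $L^p$. Hence every such trial satisfies
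$$F^{1/p}\le\widetilde F^{1/p}+2\rho.\tag{A.12}$$

We now find a trial with a matching upper bound. Let $m$ be the smallest power of two with $G_\mu(m)\ge\Lambda T$. It lies in the tested range, because $(m-U)U^{-2}\le G_\mu(m)\le U^2m$. Also $G_\mu(m)\le4\Lambda T$, so both measures pass its test by equation A.6. Since $G_\mu(F)\le KK'T<\Lambda T$, we have $F<m$.

We first bound the total weight of the light intervals. The $L^p$ distance from $\pi_AQ$ to a step between the endpoints of $A$ is $z(A)w(A)^{1/p}$. Thus $G^A(m)^{1/p}\ge(1-2z(A))\,w(A)^{1/p}$, and a light interval has $w(A)\le4G^A(m)$. By superadditivity, the intervals that are light for either measure have total weight at most $8L\Gamma T$. Their sampling probabilities sum to at most $1/2$.

Call $A$ *good* if $z_\mu(A)\le1/16$ and $\theta(A)\le1/16$. Put $m'=m/256$. Every nondegenerate interval $[Q_\mu(t),Q_\mu(t+m')]$ has grid endpoints, so it contains a dyadic $A$ of at least a quarter of its length. This $A$ has $\mu(A^\circ)\le m'$, and hence $z_\mu(A)\le1/16$. Each $A$ arises for a set of $t$ of measure at most $m'$. Therefore
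$$\sum_{z_\mu(A)\le1/16}w(A)\ge16\,G_\mu(m')\ge2^{-12}\Lambda T.$$
By equation A.7, the intervals with $\theta(A)>1/16$ have weight at most $256LE\le2^{-13}\Lambda T$. The good intervals thus have weight at least $2^{-13}\Lambda T$.

With probability $K^{-O(1)}$, exactly one member of $\mathcal R$ is light for either measure, and that member is good. It then has $z_\mu,z_\nu\le1/8$, so both runs choose it as their anchor. Among $K^{O(1)}$ trials, this happens at least once with probability $1-2^{-2K}$.

Fix such a trial, and translate both quantile functions by the same amount so that $o_\mu=0$. By averaging, choose $s_0\in[0,r)$ such that the points $s_t=s_0+tr$ satisfy
$$r\sum_t|\widetilde Q_\mu(s_t)-\widetilde Q_\nu(s_t)|^p\le\|\widetilde Q_\mu-\widetilde Q_\nu\|_p^p,$$
with $\widetilde Q$ as in Appendix A.3. Set
$$a_t=\lfloor a(s_t)/r\rfloor,\qquad b_t=\lfloor b(s_t)/r\rfloor+\lfloor(s_0-o_\nu)/r\rfloor.$$
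These sequences are nondecreasing. They lie in $[-7R,7R]$, by $F<m$ and equation A.8. Since $\inf a=\inf b=0$, their oscillations are at most $\operatorname{osc}a/r$ and $\operatorname{osc}b/r$.

The point $s_t+a(s_t)$ lies in $o_\mu+r[t+a_t,\,t+a_t+2]$, and likewise for $\nu$. By equation A.9, replacing the sampled values by $x_{t+a_t}$ and $y_{t+b_t}$ moves each side by at most $2\rho$. Hence
$$\widetilde F^{1/p}\le F^{1/p}+4\rho.\tag{A.13}$$
Jensen's inequality also gives $r^{1/p}\|x_{\cdot+1}-x\|_p\le\rho$, and likewise for $y$. Together with equation A.10, this shows that $\Sigma\le K^{O(1)}$ in this trial.

Since $F\le KT$, we can choose $R=K^{O(1)}$ so that equations A.12 and A.13 give $\widetilde F\ge F-T/(2K)$ and $\widetilde F\le F+T/(2K)$, respectively. We then choose $H=K^{O(1)}$ above $2K$, $S$, $\log_2|\mathcal T|$, and the bound on $\Sigma$, and large enough for a union bound over all trials. The trial just constructed is not rejected, and the smallest result is within $T/K$ of $F$ with probability at least $1-2^{-K}$. ∎

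### A.6 PROOF OF PROPOSITION 1

Let $B=[\alpha,\beta]$ have midpoint $c$. *Probing* a grid point $z\in(c,\beta]$ means testing $([c,z],T)$ at level $K^5$. Probe $\beta$ first, and end the search if it passes. Otherwise bisect, maintaining a left point that equals $c$ or has passed and a right point that has failed, until the two are adjacent. Perform the mirror search on $[\alpha,c)$.

Now run the procedure of Lemma 3, with a parameter $K_1=K^{O(1)}$ fixed below, on every interval whose endpoints are probed points or $c$. There are $O(L^2)$ such intervals. All of them lie in $B$, so Lemma 3 and Step 1 of its proof show that the whole procedure is stable on $B$.

The decoder selects a point $\beta'$ probed by both runs. It takes the first probe at which one measure passes and the other fails. If there is none, it takes $\beta$ when $\beta$ passed, and the final right point otherwise. Two facts hold in every case:

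1. The interval $[c,\beta']$ is $(K^5+2)^2$-flexible for at least one measure. For the final right point this follows from equations A.3 and A.4, since its left neighbor passed or equals $c$.
2. Either $\beta'=\beta$, or $G^{[c,\beta']}(T)\ge K^5T$ for at least one measure.

The decoder selects $\alpha'$ in the same way. Using Lemma 3 three times, it returns an estimate of
$$I'=F_{[\alpha',\beta']}-F_{[\alpha',c]}-F_{[c,\beta']}.$$
This estimate is zero on equal transcripts.

Suppose that $F_B\le KT$. By the first fact, Lemma 2, and equation A.4, all three intervals are $K_1$-flexible for both measures, for a suitable $K_1=K^{O(1)}$ with $K_1\ge K^2$. The estimate is therefore within $3T/K^2$ of $I'$ with probability at least $1-2^{-K}$.

Put $M=T/K^2$. If $\beta'\ne\beta$, the second fact and equation A.3 give $G^{[c,\beta']}(M)\ge KT\ge F_B$. By Lemma 1, replacing $\beta$ by $\beta'$ changes the interaction by at most $40M$. The same holds for $\alpha'$. The total error is at most $83T/K^2\le T/K$. ∎

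### A.7 PROOF OF PROPOSITION 2

Write $D=\mathrm{OPT}(\mu,\nu)$. Let $K$ be the first power of two above $CL/\varepsilon$, for a large constant $C$. We analyze Algorithm 1 for a power of two $\Delta\in[1/U,2U]$ with $\Delta\ge D$, and we remove this assumption in the last step. There are $O(K)$ scales $T$, all in $[2^{-K},2^K]$, and fewer than $U^2$ intervals $B$.

**Step 1: the difference vector is short.** Fix $(B,T)$. Each $\xi$ is uniform and independent of its query, so equation 9 gives $\Pr(\omega(\mu)<1)\le1/K$.

If the two transcripts agree, their weights differ by at most $2kK\Theta$. If they do not, an integer separates $f(\mu)+\xi$ from $f(\nu)+\xi$ at the first disagreement, and both weights are at most $2kK\Theta$. In either case the pair contributes at most $8k^2K^2\Theta^2$ to the squared norm of $v=\Psi(\mu)-\Psi(\nu)$. By equations 8 and 4,
$$\mathbb E\|v\|_2^2\le K^{O(1)}\sum_T\frac{q_T}T\sum_BF_B\le K^{O(1)}.$$
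Hence $\|v\|_2^2\le H$ with probability $0.95$, for some $H=K^{O(1)}$.

**Step 2: recovery.** The indices of $v$ are strings of $\ell=K^{O(1)}$ bits. Using pairwise independent hash functions, give each index a random sign and one of $P=10^4\ell H^2$ buckets. For every bucket and bit position, store the signed sum of the entries in that bucket whose index has a one at that position.

At most $H$ entries of $v$ have magnitude one. In each counter of their buckets, the other entries contribute noise with mean square at most $H/P$. By Chebyshev's inequality, all this noise is below $1/4$ with probability $0.995$. Reading one candidate index from each bucket, bit by bit, then finds every entry of magnitude one.

A second, independent table of signed sums with $10^4PH$ buckets estimates the entries at all candidates within $1/4$, with probability $0.995$. We keep the candidates whose estimate exceeds $1/2$ in magnitude. The resulting list contains every entry of magnitude one, contains only nonzero entries, and has the correct signs. For a given $(B,T)$, a positive entry identifies $\tau(\mu)$, and a negative entry identifies $\tau(\nu)$.

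The counters are linear, so each encoder stores its own, rounded to multiples of $1/20$. This takes $K^{O(1)}$ bits and leaves the conclusions above unchanged.

**Step 3: the estimate.** With probability $0.99$, Proposition 1 succeeds for all pairs with $F_B\le KT$. Let $\widehat g_{B,T}$ equal $g_T(\widehat I_{B,T})$ if both transcripts are recovered, and zero otherwise. On the preceding events, every selected pair satisfies $|\widehat g_{B,T}-g_T(I_B)|\le e_{B,T}$, where
$$e_{B,T}=T\,\mathbf 1[F_B>KT]+\Big(\frac TK+T\,\mathbf 1[\omega(\mu)\omega(\nu)<1]\Big)\mathbf 1[I_B\ge T/2].$$
To check this, note that both quantities lie in $[0,T]$, and suppose that $F_B\le KT$. If $I_B<T/2$, both vanish. If both weights equal one, then either the transcripts differ and are recovered, or they agree and $\widehat I_{B,T}=0$. In both cases $\widehat g_{B,T}=g_T(\widehat I_{B,T})$, and the error is at most $T/K$.

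Summing the geometric series in $T$ gives
$$\mathbb E\sum_{B,T}e_{B,T}\le\sum_B\frac{2F_B+12I_B}K\le\frac{14L\Delta}K.$$
The errors $e_{B,T}$ are independent of the selection, so the sum of $e_{B,T}/q_T$ over the selected pairs has the same mean.

It remains to consider the sum of $g_T(I_B)/q_T$ over the selected pairs. Since $I_B\le\Delta$, its mean is $\sum_B\big(I_B-\Delta/(KU^2)\big)_+$, which is within $\Delta/K$ of $D$. Its variance is at most
$$\sum_{q_T<1}\sum_B\frac{T\,g_T(I_B)}{q_T}\le\frac{\Delta^2}{K^3}.$$
By the inequalities of Markov and Chebyshev, for large $C$ the algorithm has error at most $\varepsilon\Delta/8$ with probability at least $2/3$.

**Step 4: removing the guess.** For each $\Delta$, store $O(\log U)$ independent copies and use their median. With probability $1-1/U$, all guesses $\Delta\ge D$ give error at most $\varepsilon\Delta/8$.

Start from $\Delta=2U\ge D$. If the estimate is at least $\Delta/4$, return it. In that case $D\ge\Delta/8$, so the error is at most $\varepsilon D$. Otherwise $D\le\Delta/2$, and we halve the guess. On reaching $\Delta=1/U$, return zero.

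The size and decoding time are $K^{O(1)}$. All interval families, sequences, and tables handled by the encoder have size $(U/\varepsilon)^{O(1)}$, and every query is an explicit finite sum or minimum. ∎

### A.8 PROOF OF THEOREM 1

Fix $\lambda\in[\delta,1]$ and put $q=\lceil1/\delta\rceil$. Let $\mu^{(q)},\nu^{(q)}$ be the periodic lifts restricted to $[0,q)$, and let $D^{(q)}$ be their line cost with penalty $\lambda$. Then
$$qD_\lambda\le D^{(q)}\le qD_\lambda+2\lambda.\tag{A.14}$$
For the lower bound, project a line plan to the circle and divide it by $q$. For the upper bound, lift an optimal circular plan periodically along shortest arcs. The pairs crossing each end of $[0,q)$ have mass at most one, and we discard them.

Multiply the coordinates by $\lambda^{-1/p}$, which turns $D^{(q)}/\lambda$ into a problem with penalty one. Translate by two, and round the coordinates down to $U^{-1}\mathbb Z$, where $U=(\varepsilon\delta)^{-O(1)}$ is a sufficiently large power of two. The problem is unchanged if its cost is replaced by the Lipschitz function $\min(|x-y|^p,2)$. Plans can be pushed forward by the rounding map and lifted back proportionally, so rounding changes the value by $O(q/U)$.

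Apply Proposition 2 and multiply its estimate by $\lambda/q$. This gives $D_\lambda$ up to an error $\varepsilon D_\lambda+O(\delta)$, with probability at least $1-1/U$.

We store one such sketch for each penalty in a geometric grid of $[\delta,1]$ with ratio at most $1+\varepsilon$. We also store the total mass to precision $\delta$. For large $U$, all these sketches succeed with probability $1-\delta$. They cover every penalty:

- The cost is nondecreasing in $\lambda$, and $D_{s\lambda}\le sD_\lambda$ for $s\ge1$. This handles penalties between grid values.
- For $\lambda<\delta$, we have $D_\lambda\le2\delta$, and we return zero.
- For $\lambda\ge1$, every arc costs less than $2\lambda$, so an optimal plan transports as much mass as possible. Hence $D_\lambda=D_1+(\lambda-1)\big||\mu|-|\nu|\big|$.

Dividing $\varepsilon$ and $\delta$ by a constant gives equation 10. The size and time bounds follow from Proposition 2. ∎

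### A.9 PROOFS FOR SECTION 5

*Proof of Corollary 1.* Put $\lambda_0=V^{-p}/2$. For $\lambda\in[\lambda_0,1]$, the cost is either zero or at least $\lambda_0$. Apply Theorem 1 to the measures divided by $n$, with accuracy $\varepsilon/8$ and $\delta=\varepsilon\lambda_0/(8n)$. After scaling back, replace estimates below $\lambda_0/2$ by zero. The relative error is now at most $\varepsilon/4$, and dividing by $1+\varepsilon/4$ gives the stated bounds.

For $\lambda\le\lambda_0$, it is optimal to match only coincident atoms, so $D_\lambda=(\lambda/\lambda_0)D_{\lambda_0}$. For $\lambda\ge1$, we use the last formula of Appendix A.8 with exactly stored atom counts.

Define $\widehat C_k=\sup_{\lambda>0}\{\widehat D_\lambda-\lambda(N-2k)\}$. Equation 2 gives $\widehat C_k\le C_k^\circ$. With $k^*=k-\varepsilon(N-2k)/2$, we also have
$$(1+\varepsilon)\widehat C_k\ge\sup_{\lambda>0}\{D_\lambda-\lambda(N-2k^*)\}.$$
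The profile is convex and nondecreasing. The right side is therefore its linear interpolation at $k^*$ when $k^*\ge0$, and zero otherwise. In both cases it is at least $C^\circ_{k'}$. ∎

*Proof of Corollary 2.* Draw $J=(\varepsilon\delta)^{-O(1)}$ independent shared great circles. For $\lambda\le1$, each slice cost lies in $[0,2]$. By Hoeffding's inequality, with probability $1-\delta$ their average is within $\delta$ of $\mathrm{SSCOPT}^p_{\lambda,p}$ at every penalty of the geometric grid.

Unroll and rescale each slice as in Appendix A.8. Place the $J$ resulting instances on one line, with gaps of length two. No optimal plan needs to cross a gap, so the line costs add. Proposition 2 applies with $U=(\varepsilon\delta)^{-O(1)}$, and we multiply its estimate by $\lambda/(qJ)$. The three properties used to cover all penalties are preserved by averaging over slices. No parameter depends on $d$. ∎

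*Proof of Proposition 3.* A sketch gives a public-coin communication protocol, in which one party sends its sketch to the other.

For (a), let the parties hold $v,w\in\{0,\dots,m\}^n$. Distinguishing $\|v-w\|_\infty\le1$ from $\|v-w\|_\infty\ge m$ requires $\Omega(n/m^2)$ bits (Bar-Yossef et al., 2004). Take $m=\lceil(5n)^{1/p}\rceil$, and place atoms at $(4mi+v_i)/(4mn)$ and $(4mi+w_i)/(4mn)$. At penalty one all atoms are matched, and each source is nearest to the target with the same index. Thus $(4mn)^pD_1=\|v-w\|_p^p$. This value is at most $n$ in the first case and at least $5n$ in the second, so a factor-two approximation separates them.

For (b), deciding whether two subsets of a universe of size $s$ intersect requires $\Omega(s)$ bits (Kalyanasundaram & Schnitger, 1992). Represent the subsets on $s=\lfloor n/2\rfloor$ grid points. At other grid points, add $k-1$ common atoms and one private atom for each party. Then $C_k^\circ=0$ exactly when the subsets intersect, and any finite-factor approximation decides this. ∎
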